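# How much precision can the mixed model for repeated measures lose in randomized trials?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mixed model for repeated measures (MMRM) usually fits one covariance matrix to all arms of a trial. Wang and Du showed by an example that its variance can then exceed that of the analysis of covariance (ANCOVA) by 5%. We determine the whole range of possibilities. Fixing the covariates, the final outcome and an arbitrary completely-at-random missingness distribution, we characterize the asymptotic covariance matrices that intermediate outcomes can produce. With $K$ visits, the $2^K$ missingness patterns matter only through three probabilities. Under $r:1$ randomization with a fraction $1-p$ of final outcomes missing, the largest relative loss to ANCOVA is exactly $(1-p)(r-1/r)^2/4$. With three or more arms, the loss for a single comparison is unbounded. The average variance of the comparisons with control never increases if and only if the allocation follows Dunnett's square-root rule. For two arms we also find the sharp loss to Wang and Du's improved MMRM. Finally, fixed likelihood weights remove the loss to ANCOVA without adding parameters.

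*Keywords: ANCOVA, heteroscedasticity, non-monotone missingness, relative efficiency, unequal allocation*

## 1 Introduction

An adjustment in a randomized trial is "harmless" if it cannot increase the asymptotic variance, whatever the distribution of the outcomes. For baseline covariates, it is well understood which linear adjustments are harmless (Freedman, 2008; Lin, 2013; Ye et al., 2023). Less is known for intermediate outcomes, which are usually brought into the analysis through MMRM.

Wang and Du (2021) studied this problem for outcomes missing completely at random. They showed that MMRM with visit-specific covariate slopes, called MMRM-II, is at least as precise as ANCOVA under two-arm equal randomization. For 2:1 randomization they gave an example with a 5% loss, and for general designs they described the comparison as indeterminate. Their remedy, IMMRM, fits separate slopes and a separate covariance matrix in each arm.

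These results give the direction of each comparison but not its size. An analyst who hesitates to fit so many parameters cannot tell whether MMRM-II risks 5% or 500%. We therefore ask: **with the covariates, final outcome and missingness held fixed, exactly which variances can the intermediate outcomes produce?**

We answer this question for any number of arms and visits, allowing non-monotone missingness. The answer is simplest under dropout with homogeneous covariate slopes. In suitable coordinates, the possible IMMRM variances fill a box, with ANCOVA at one vertex. The possible MMRM-II variances fill the nonnegative part of an ellipsoid circumscribed about that box. From the general characterization we obtain sharp worst-case losses and identify all allocations under which MMRM-II is harmless.

Our starting point is the variance formulas of Wang and Du (2021). Schuler (2022) compared MMRM with ANCOVA and showed the importance of visit-by-covariate interactions. Gosho and Maruo (2018) studied heteroscedastic arms by simulation. The classical tool for a misspecified covariance matrix is the Kantorovich inequality (Bloomfield and Watson, 1975; Knott, 1975). Applied directly under simple 2:1 randomization, it allows a 56% loss however few outcomes are missing. Ellipsoids of attainable values also arise for matrix-weighted averages (Chamberlain and Leamer, 1976). Our weighted estimator extends the targeted ANCOVA of Rubin and van der Laan (2011), which Lin (2013) calls "tyranny of the minority", to repeated measures. To our knowledge, the attainable sets and sharp constants below are new.

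Section 2 recalls an example, and Sections 3 and 4 give the setting and estimators. Section 5 states the results, which are illustrated in Sections 6 and 7. Section 8 discusses their limits. All proofs are in the Supplementary Material.

## 2 Motivating example: the IMAGINE-2 study

The diabetes trial re-analyzed by Wang and Du (2021) used stratified 2:1 randomization and five post-baseline visits. The outcome was missing for 3% of participants at the first visit and for 15% at the last. Because the allocation is unequal, the known guarantee for MMRM-II does not apply. We want a guarantee that uses only the allocation ratio and the missingness rates.

## 3 Definition and assumptions

### 3.1 Data generating distributions

There are arms $j=0,\dots,J$ and $K\ge2$ visits. A participant has covariates $X$, potential outcomes $Y(j)\in\mathbb R^K$ and observation indicators $M(j)\in\{0,1\}^K$. With assigned arm $A$, put $Y=Y(A)$ and $M=M(A)$. The target is the vector with entries $E[Y_K(j)-Y_K(0)]$, $j=1,\dots,J$.

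**Assumption 1.**

(a) Participants are independent and identically distributed.

(b) $M(j)$ is independent of $(X,Y(j))$, and its distribution does not depend on $j$.

(c) $P(M=\mathbf 1)>0$.

(d) Each $(X,Y(j))$ has finite fourth moments and a nonsingular covariance matrix.

Parts (a)–(c) are the assumptions of Wang and Du (2021). We also adopt their regularity conditions for M-estimation (see Section A).

Three probabilities summarize the missingness:

- $p_{11}$: the final outcome and at least one intermediate outcome are observed;
- $p_{01}$: only the final outcome is observed;
- $p_{10}$: the final outcome is missing, but some intermediate outcome is observed.

Define
$$p=p_{11}+p_{01},\qquad q=p+p_{10},\qquad \rho=\frac1p-\frac1q,\qquad \gamma=\Big\{\frac{q\,p_{11}}{p\,(p_{11}+p_{10})}\Big\}^{1/2}.$$
We assume $p_{10}>0$, since otherwise MMRM-II and ANCOVA are asymptotically equivalent. Then $0<\gamma\le1$, with $\gamma=1$ exactly when $p_{01}=0$. In particular, $\gamma=1$ under monotone dropout.

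### 3.2 Simple and stratified randomization

Arm $j$ has allocation proportion $\pi_j>0$. Assignment is either simple or by permuted blocks within strata $S$, whose dummy variables are included in $X$. Let $\Gamma=\operatorname{Var}(E[X\mid S])$. Under simple randomization we take $S$ to be constant, so that $\Gamma=0$.

## 4 Estimators

For a pattern $m\neq0$, let $D_m$ consist of the columns of the identity matrix at the observed visits. For positive definite $\Sigma$, put $V_m(\Sigma)=D_m(D_m^\top\Sigma D_m)^{-1}D_m^\top$ and $V_0(\Sigma)=0$. With $e_K$ the last coordinate vector, define
$$w_m(\Sigma)=V_m(\Sigma)\,E[V_M(\Sigma)]^{-1}e_K,\qquad \Phi(\Sigma)=e_K^\top E[V_M(\Sigma)]^{-1}e_K .$$

Let $B_j$ and $\Psi_j$ be the slope matrix and residual covariance matrix in the population least-squares regression of $Y(j)$ on $X$. Write $b_j=B_j^\top e_K$ and $L=(-\mathbf 1_J\ \ I_J)$. We write $V^{(\mathrm{est})}$ for the asymptotic covariance matrix of an estimator.

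### 4.1 Pooled estimators

Suppose that $\hat B\to B$ and $\hat\Sigma\to\Sigma\succ0$ in probability. The associated *pooled estimator* has entries $e_K^\top(\hat\mu_j-\hat\mu_0)$, where
$$\hat\mu_j=\Big\{\sum_{i:A_i=j}V_{M_i}(\hat\Sigma)\Big\}^{-1}\sum_{i:A_i=j}V_{M_i}(\hat\Sigma)(Y_i-\hat BX_i).$$
Put $\Sigma_j(B)=\operatorname{Var}\{Y(j)-BX\}$, $d_j=b_j-B^\top e_K$ and $d=(d_0,\dots,d_J)$. By Lemma 1 below, the asymptotic covariance matrix is
$$V=L\Big[\operatorname{diag}\Big\{\frac{v_j-d_j^\top\Gamma d_j}{\pi_j}\Big\}+d^\top\Gamma d\Big]L^\top,\qquad v_j=E\big[w_M(\Sigma)^\top\Sigma_j(B)\,w_M(\Sigma)\big].\tag{1}$$

The three standard estimators are pooled estimators.

- **MMRM-II** maximizes the likelihood of the working model $Y\mid A=j,X\sim N(\mu_j+BX,\Sigma)$, with $\Sigma$ unstructured. Its limits are $\bar B=\sum_j\pi_jB_j$ and $\bar\Sigma=\sum_j\pi_j\Sigma_j(\bar B)$.
- **MMRM-I** additionally forces the rows of $B$ to be equal.
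- **ANCOVA** regresses the observed $Y_K$ on arm and $X$. It corresponds to a diagonal $\Sigma$ and has the same $d$ as MMRM-II.

### 4.2 The IMMRM estimator

IMMRM fits $(\mu_j,B,\Sigma)$ separately in each arm and contrasts the fitted final means at the overall covariate mean. Under either randomization scheme, Wang and Du (2021, proof of Theorem 1) show that
$$V^{(\mathrm{IMMRM})}=L\big[\operatorname{diag}\{\Phi(\Psi_j)/\pi_j\}+d^\top\operatorname{Var}(X)\,d\big]L^\top .\tag{2}$$
Here $Ld^\top$ does not depend on $B$.

## 5 Main results

Assumption 1 is in force throughout. In every supremum, the allocation, $K$ and the distribution of $M$ are fixed.

### 5.1 The attainable covariance matrices

Let $\varepsilon$ be the population residual of $Y_K$ after regression on the arm indicators and $X$. Define
$$\langle f,h\rangle_j=E[fh\mid A=j],\qquad \langle f,h\rangle=\sum_j\pi_j\langle f,h\rangle_j,\qquad \sigma_j=\|\varepsilon\|_j .$$
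Let $\xi$ be an independent standard normal variable. Let $\mathcal Z$ be the finite-dimensional space of variables $f$ that are affine in $(X,Y_K,\xi)$ within each arm and satisfy $E[f\mid A]=0$ and $E[fX]=0$. For $x\in[0,\infty)^{J+1}$, put
$$V(x)=V^{(\mathrm{ANCOVA})}+\rho\,L\operatorname{diag}\{(x_j^2-\sigma_j^2)/\pi_j\}L^\top .$$

Now fix the distribution of each $(X,Y_K(j))$, which fixes $V^{(\mathrm{ANCOVA})}$. The *attainable set* of an estimator is the closure of the set of its asymptotic covariance matrices as the intermediate outcomes vary.

**Theorem 1.** *Under simple or stratified randomization, the following hold.*

*(a) The attainable set of MMRM-II consists exactly of the matrices $V(x)$ with*
$$x_j^2=t^2\sigma_j^2+2\gamma t\langle\varepsilon,\zeta\rangle_j+\|\zeta\|_j^2,\tag{3}$$
*where*
$$t\in[0,1],\qquad\zeta\in\mathcal Z,\qquad\langle\varepsilon,\zeta\rangle=0,\qquad\|\zeta\|^2=t(1-t)\|\varepsilon\|^2.\tag{4}$$

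*(b) Every such $x$ satisfies, with $t=\sum_j\pi_jx_j^2/\sum_j\pi_j\sigma_j^2$,*
$$x_j^2\ge(1-\gamma^2)t^2\sigma_j^2\ \text{ for all }j,\qquad \sum_j\pi_j\sigma_j\sqrt{x_j^2-(1-\gamma^2)t^2\sigma_j^2}\ \ge\ \gamma\sum_j\pi_jx_j^2.\tag{5}$$
*If $b_0=\dots=b_J$, then $V(x)$ is attainable for every $x\ge0$ satisfying (5).*

*(c) If $b_0=\dots=b_J$, the attainable set of IMMRM is $\{V(x):0\le x_j\le\sigma_j\text{ for all }j\}$.*

By part (a), the attainable set depends on the visit schedule and missingness only through $(p_{11},p_{01},p_{10})$. Any effect of many intermediate outcomes can be reproduced with one.

When $\gamma=1$, condition (5) becomes
$$\sum_j\pi_j\,x_j(x_j-\sigma_j)\le0.\tag{6}$$
This ellipsoid passes through every vertex of the box in part (c), and ANCOVA is the vertex $x=\sigma$. Thus MMRM-II can lose precision in one arm, but only while gaining it in another.

MMRM-I admits no such bound. Take $K=2$, no missing data, $Y_1=2bX+\xi_1$ and $Y_2=\xi_2$, with $X,\xi_1,\xi_2$ independent standard normal. Its limiting slope $\beta$ minimizes the residual covariance determinant $1+(2b-\beta)^2+\beta^2$, so $\beta=b$. Under simple randomization its variance is $1+b^2$ times that of ANCOVA.

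### 5.2 How much adjustment for intermediate outcomes can cost

We measure precision by $\operatorname{tr}(\Omega V)$ for a nonzero $\Omega\succeq0$. This covers a single contrast and any weighted sum of contrast variances. Put
$$\ell_j=(L^\top\Omega L)_{jj},\qquad c_j=\frac{\ell_j}{\pi_j^2},\qquad \kappa=\frac{\max_jc_j}{\min_jc_j},\qquad D=\frac{(\kappa-1)^2}{4\kappa}.$$
For $\kappa<\infty$, define
$$g(t)=2t\sqrt{D(1-t)\{(1+D)(1-t)+\gamma^2t\}}-(1-t)(1-2Dt).$$

For a given trial, Lemma 2 identifies the parameter $t$ through
$$\Phi(\bar\Sigma)=(1/q+\rho t)\,\bar\Sigma_{KK}.\tag{7}$$
Thus $1-t$ is the share of the largest possible variance reduction that the working model claims to achieve.

**Theorem 2.** *Assume simple randomization. If $\kappa<\infty$, then*
$$\frac{\operatorname{tr}(\Omega V^{(\text{MMRM-II})})}{\operatorname{tr}(\Omega V^{(\mathrm{ANCOVA})})}\ \le\ 1+\Big(1-\frac pq\Big)g(t)\ \le\ 1+\Big(1-\frac pq\Big)D.$$
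*The supremum of this ratio over all distributions of covariates and outcomes is $1+(1-p/q)\max_{[0,1]}g$. If $p_{01}=0$, then $\max g=D$. Moreover, $g(t)\le0$ whenever $t\le1/(1+4D)$.*

*If $\kappa=\infty$, the supremum is infinite.*

Since $t$ can be estimated from the usual MMRM-II fit, the condition $t\le1/(1+4D)$ certifies a real gain without fitting IMMRM. The theorem also identifies the designs that need no such check.

**Corollary 1.** *Under either randomization scheme, the inequality*
$$\operatorname{tr}(\Omega V^{(\text{MMRM-II})})\le\operatorname{tr}(\Omega V^{(\mathrm{ANCOVA})})$$
*holds for all distributions of covariates and outcomes if and only if $\pi_j\propto\sqrt{\ell_j}$.*

For two arms, this says that the equal allocation in Corollary 2 of Wang and Du (2021) is also necessary, for every missingness distribution with $p_{10}>0$. For the average over all pairwise comparisons, the harmless allocation is again equal.

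For the average over the $J$ comparisons with control, the harmless allocation is $\sqrt J:1:\dots:1$. This is the square-root rule of Dunnett (1955). It was derived for efficiency under equal variances, and here it gives protection against arbitrary heteroscedasticity.

A single pairwise comparison in a multi-arm trial has $\kappa=\infty$, so no allocation protects it. The loss persists even when the final outcome is homoscedastic.

**Corollary 2.** *Suppose that $p_{01}=0$ and that $\pi_j$, $b_j$ and $\sigma_j$ do not depend on $j$. For one pairwise comparison, the largest attainable variance ratio of MMRM-II to ANCOVA is*
$$\frac pq+\frac14\Big(1-\frac pq\Big)\Big(1+\sqrt{\tfrac{J+1}2}\Big)^2 .$$

### 5.3 Special case: two-arm randomization

Let $J=1$, and label the arms so that $r=\pi_1/\pi_0\ge1$. Put
$$s=r+\frac1r-1,\qquad p_r=\frac{(r-1)(r^2-r+1)}{r^3}.$$
The suprema below are over all distributions of covariates and outcomes. They allow covariates other than the stratum indicators.

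**Theorem 3.** *Under simple or stratified randomization, the following hold.*

*(a) We have*
$$\sup\frac{V^{(\text{MMRM-II})}}{V^{(\mathrm{ANCOVA})}}\le1+\frac14\Big(1-\frac pq\Big)\Big(r-\frac1r\Big)^2,$$
*with equality if $p_{01}=0$.*

*(b) If $p\ge p_r$, then*
$$\sup\frac{V^{(\text{MMRM-II})}}{V^{(\mathrm{IMMRM})}}=\sup\frac{V^{(\mathrm{ANCOVA})}}{V^{(\mathrm{IMMRM})}}=\frac sp.$$

*(c) If $p_{01}=0$, then for every $p$,*
$$\sup\frac{V^{(\text{MMRM-II})}}{V^{(\mathrm{IMMRM})}}=\min_{s+1\le\mu\le2s}\max\Big\{1+\frac{q\rho\,r^2\mu^2}{4(r\mu-1)},\ \frac sq+\frac{\rho\mu^2}{4(\mu-s)}\Big\}.$$
*When $q=1$, this exceeds $s/p$ exactly when $p<p_r$.*

MMRM-II pools both the slopes and the covariance matrices, so one might expect the two worst-case losses to multiply. By part (b), they do not. Above the threshold $p_r$, its worst case against IMMRM is the same as that of ANCOVA. The threshold is $3/8$ for 2:1 randomization and $14/27$ for 3:1.

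### 5.4 A weighted MMRM with no extra parameters

Define WMMRM by multiplying each log-likelihood contribution to MMRM-II from arm $j$ by $c_j$. For two arms, the weight is proportional to $1/\pi_j^2$. Arms with $c_j=0$ do not enter the criterion and are omitted from the fit.

**Theorem 4.** *Under either randomization scheme, WMMRM minimizes $\operatorname{tr}(\Omega V)$ among all pooled estimators, including ANCOVA, MMRM-I and MMRM-II. If $J=1$, its variance is the same under both schemes and is at most $V^{(\mathrm{IMMRM})}/p$.*

In a two-arm trial, arm-specific slopes and covariance matrices are therefore not needed to dominate the three standard estimators.

## 6 Numerical study

Table 1 evaluates the formulas for $q=1$ and $p_{01}=0$. No simulation is involved.

**Table 1.** Largest percentage increase in variance of MMRM-II over ANCOVA under simple randomization. In the five-arm rows, control is listed first.

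| Allocation | Criterion | $p=0.85$ | $p=0.70$ |
|---|---|---:|---:|
| 1:1 | treatment effect | 0 | 0 |
| 2:1 | treatment effect | 8.4 | 16.9 |
| 3:1 | treatment effect | 26.7 | 53.3 |
| 1:1:1:1:1 | average against control | 8.4 | 16.9 |
| 2:1:1:1:1 | average against control | 0 | 0 |
| 1:1:1:1:1 | one comparison, as in Corollary 2 | 10.0 | 20.0 |
| 1:1:1:1:1 | one comparison, unrestricted | $\infty$ | $\infty$ |

The counterexample of Wang and Du (2021) has $r=2$ and $p_{11}=p_{01}=p_{10}=1/3$, so $D=9/16$ and $\gamma^2=3/4$. Here $\max g\approx0.512$. The worst loss for that design is therefore 17.1%, against 4.9% in their example.

The extremal distributions are strongly heteroscedastic. For the 2:1 row with $K=2$, the bound is approached as $Y_1\to-4Y_2$ with $\sigma_0^2=1$ in the smaller arm, and $Y_1\to Y_2$ with $\sigma_1^2=8$ in the larger arm.

## 7 Data application

For IMAGINE-2, take $r=2$ and $p=0.85$. Under Assumption 1, Theorem 3 shows that MMRM-II can have at most 8.4% more variance than ANCOVA. If missingness is monotone, then $q=0.97$ and the sharp figure is 7.0%.

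Relative to IMMRM, the variance ratio is at most 1.77 for MMRM-II and at most 1.18 for WMMRM. These bounds use no outcome data.

## 8 Discussion

For two arms with moderate imbalance and few missing outcomes, MMRM-II cannot be much worse than ANCOVA. For an individual comparison in a multi-arm trial, the design gives no such protection, and IMMRM or WMMRM is safer. WMMRM should be used with a sandwich variance estimator. All our comparisons are asymptotic, so they omit the finite-sample cost of the extra IMMRM parameters.

The common missingness distribution in Assumption 1(b) is essential, even under 1:1 randomization. Take $K=2$, no covariates and completion probability $p$ in both arms.

- In arm 0, dropouts leave before visit 1, $\operatorname{Var}(Y_2)=8$ and $Y_1=Y_2/2$.
- In arm 1, dropouts leave after visit 1, $\operatorname{Var}(Y_2)=1$ and $Y_1=-Y_2$.

MMRM-II is then the regression estimator of Anderson (1957), with a pooled slope tending to 1. Its arm-level variances are $8/p$ and $1+4(1/p-1)$. Its variance ratio to ANCOVA is therefore $1+(1-p)/3$. We have not determined the sharp bound for arm-specific missingness, and our results do not cover missingness at random.

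---

# Supplementary Material

## A Regularity conditions

The conditions of Wang and Du (2021) require a compact parameter set, smoothness and moment bounds, a unique interior root of the population score, and a nonsingular derivative at that root. We check that they do not exclude our constructions for MMRM-II and IMMRM. On a compact set of positive definite covariance matrices, the smoothness and moment bounds follow from Assumption 1(d).

For MMRM-II, $M$ is independent of $(A,X,Y)$, and $E[V_M(\Sigma)]$ is invertible. The population mean equations therefore reduce to the least-squares equations for every $\Sigma$. The covariance equation is then
$$E[V_M(\Sigma)(\bar\Sigma-\Sigma)V_M(\Sigma)]=0 .$$
Multiply by $\bar\Sigma-\Sigma$ and take the trace. Every pattern contributes a nonnegative term, and the complete pattern forces $\Sigma=\bar\Sigma$.

At this root the Hessian is block diagonal in the mean and covariance parameters. Each block is negative definite because the complete pattern has positive probability. It therefore suffices that the parameter set contain the root in its interior.

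The same argument applies to IMMRM arm by arm. It applies to WMMRM with $\pi_j$ replaced by proportions $\omega_j\propto\pi_jc_j$.

## B Lemmas

**Lemma 1.** *(i) A pooled estimator has asymptotic covariance matrix (1).*

*(ii) Among families $(u_m)$ with $u_m$ supported on $m$ and $E[u_M]=e_K$, the quantity $E[u_M^\top\Sigma u_M]$ has minimum $\Phi(\Sigma)$, attained at $u_m=w_m(\Sigma)$.*

Both parts slightly extend calculations of Wang and Du (2021).

*Proof.* (i) We use Lemma 3 of their supplement, which builds on Bugni et al. (2019). Let $Z(j)$ be square-integrable, mean-zero functions of $(X,Y(j),M(j))$. Then $n^{-1/2}\sum_iZ_i(A_i)$ is asymptotically normal with covariance matrix
$$\sum_j\pi_jE[\operatorname{Var}\{Z(j)\mid S\}]+\operatorname{Var}\Big(\sum_j\pi_jE[Z(j)\mid S]\Big).$$
With $S$ constant, this also holds under simple randomization.

Centering $X$ does not change the contrasts, so assume $E[X]=0$. Within each arm and pattern, the averages of $X$ and $Y-E[Y(j)]$ are $O_p(n^{-1/2})$. There are finitely many patterns, so
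$$e_K^\top\{\hat\mu_j-E[Y(j)]\}=\frac1{n\pi_j}\sum_{i:A_i=j}w_{M_i}(\Sigma)^\top\{Y_i-E[Y(j)]-BX_i\}+o_p(n^{-1/2}).$$
Each summand has mean zero and variance $v_j$. Its conditional mean given $S$ is $d_j^\top E[X\mid S]$, because $E[w_M]=e_K$ and $X$ contains the stratum dummies. This gives (1).

(ii) Since $u_m^\top\Sigma V_m(\Sigma)=u_m^\top$, every admissible family satisfies $E[u_M^\top\Sigma w_M]=\Phi(\Sigma)$. Hence
$$E[u_M^\top\Sigma u_M]-\Phi(\Sigma)=E[(u_M-w_M)^\top\Sigma(u_M-w_M)]\ge0.\qquad\square$$

**Lemma 2.** *For MMRM-II, $v_j=\sigma_j^2/q+\rho x_j^2$, where $x$ has the form (3)–(4) and $t$ is given by (7).*

*Proof.* Let $\varepsilon_k$ be the residual of $Y_k$ on the arm indicators and $X$, so that $\varepsilon_K=\varepsilon$. The Gram matrix of these residuals is $\bar\Sigma$ under $\langle\cdot,\cdot\rangle$ and $\Sigma_j(\bar B)$ under $\langle\cdot,\cdot\rangle_j$.

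Put $W_m=\sum_kw_m(\bar\Sigma)_k\,\varepsilon_k$, and write $E_M$ for averaging over patterns. Then
$$v_j=E_M\|W_M\|_j^2,\qquad E_MW_M=\varepsilon .$$
Let $\Pi_m$ be the $\langle\cdot,\cdot\rangle$-orthogonal projection onto $\operatorname{span}\{\varepsilon_k:m_k=1\}$. On coefficient vectors it acts as $V_m(\bar\Sigma)\bar\Sigma$. Thus $W_m=\Pi_m\Lambda$, where $\Lambda=W_{\mathbf 1}$.

Set $\alpha=\langle\Lambda,\varepsilon\rangle/\|\varepsilon\|^2$. Then
$$\Phi(\bar\Sigma)=\sum_j\pi_jv_j=E_M\langle W_M,\Lambda\rangle=\alpha\|\varepsilon\|^2,\tag{8}$$
so $\alpha=1/q+\rho t$. Also, $\langle W_m,\varepsilon\rangle=\alpha\|\varepsilon\|^2$ whenever $m_K=1$.

Average $W_m$ within each of the three pattern classes. For some $\zeta_0\perp\varepsilon$ in the span of the residuals, the averages are
$$\bar W_{01}=\alpha\varepsilon,\qquad \bar W_{11}=\alpha\varepsilon+\frac{\gamma p_{10}}{q\,p_{11}}\zeta_0,\qquad \bar W_{10}=\frac{(1-t)\varepsilon-\gamma\zeta_0}{q}.\tag{9}$$
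The middle equation defines $\zeta_0$. The last follows from $E_MW_M=\varepsilon$ and $1-p\alpha=p_{10}(1-t)/q$.

Let $\tau_j\ge0$ be the within-class part of $E_M\|W_M\|_j^2$. Using $p\rho=p_{10}/q$, we have
$$p\alpha^2+\frac{p_{10}(1-t)^2}{q^2}=\frac1q+\rho t^2,\qquad \alpha-\frac{1-t}q=\frac tp,\qquad \frac{\gamma^2p_{10}(p_{10}+p_{11})}{q^2p_{11}}=\rho .$$
Expanding the squared norms of (9) therefore gives
$$v_j=\frac{\sigma_j^2}q+\rho\big\{t^2\sigma_j^2+2\gamma t\langle\varepsilon,\zeta_0\rangle_j+\|\zeta_0\|_j^2\big\}+\tau_j.\tag{10}$$

We now absorb $\tau_j$ into independent noise. Let $\zeta_1$ be the within-arm least-squares projection of $\zeta_0$ on $(1,X,Y_K)$. In arm $j$, set
$$\zeta=\zeta_1+\big(\|\zeta_0-\zeta_1\|_j^2+\tau_j/\rho\big)^{1/2}\xi .$$
Within each arm, $\zeta$ and $\zeta_0$ have the same inner products with $1$, $X$ and $\varepsilon$. Hence $\zeta\in\mathcal Z$ and $\zeta\perp\varepsilon$. Moreover, $\|\zeta\|_j^2=\|\zeta_0\|_j^2+\tau_j/\rho$, so (10) yields (3).

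Averaging (3) over arms and using (8) gives $t\|\varepsilon\|^2=t^2\|\varepsilon\|^2+\|\zeta\|^2$. This proves (4), including $t\in[0,1]$. $\square$

**Lemma 3.** *Let $(t,\zeta)$ satisfy (4) with $0<t<1$. Put $U=(1-t)\varepsilon-\gamma\zeta$, and let $Y_k=U+\eta\xi_k$ for $k<K$, where the $\xi_k$ are new independent standard normal variables. As $\eta\downarrow0$, the MMRM-II quantities $v_j$ converge to $\sigma_j^2/q+\rho x_j^2$, with $x$ given by (3).*

*Proof.* Setting $A=j$ in the definition of $Y_k$ specifies $Y_k(j)$, and Assumption 1(d) holds for $\eta>0$. Since $U\in\mathcal Z$, we have $\varepsilon_k=Y_k$ for $k<K$. Work in the span of $\varepsilon,U,\xi_1,\dots,\xi_{K-1}$.

Suppose a pattern $m$ contains an intermediate visit $k_0$. The range of its projection $\Pi_m^\eta$ has a basis consisting of

- $U+\eta\xi_{k_0}$;
- $\xi_k-\xi_{k_0}$ for each other observed intermediate visit $k$;
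- $\varepsilon$, if $m_K=1$.

These vectors remain linearly independent at $\eta=0$, because $\gamma\zeta\ne0$. Hence every $\Pi_m^\eta$ converges to a projection $\Pi_m^0$.

Define $T_\eta=E_M\Pi_M^\eta+I-\Pi_{\mathbf 1}^\eta$. Then $T_\eta\succeq P(M=\mathbf 1)I$ for all $\eta\ge0$. The vector $\Lambda$ of Lemma 2 is $T_\eta^{-1}\varepsilon$, which converges to $T_0^{-1}\varepsilon$.

Define the three vectors in (9) using $\zeta_0=\zeta$. Then $\bar W_{10}=U/q$ and
$$\bar W_{11}-\bar W_{10}=(t\varepsilon+\zeta/\gamma)/p .$$
By (4), this difference is orthogonal to $U$. Also, $\bar W_{11}$ lies in $\operatorname{span}(\varepsilon,U)$ and is orthogonal to every $\xi_k$.

It follows that $\Pi_m^0\bar W_{11}$ equals $\bar W_{11}$, $\bar W_{01}$ or $\bar W_{10}$, according to the class of $m$. Thus $T_0\bar W_{11}=\varepsilon$, and each $W_m$ converges to the vector for its class. The limit of $v_j$ is (10) with $\tau_j=0$. $\square$

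**Lemma 4.** *Suppose $\mathcal Z$ is the orthogonal sum of subspaces $\mathcal Z_i$, with components denoted $f^{(i)}$. Let $Q(f)=\sum_i\lambda_i\|f^{(i)}\|^2$. If $\|R\|^2=\langle R,\varepsilon\rangle$ and $\mu>\max_i\lambda_i$, then*
$$Q(R)\le\sum_i\frac{\mu^2}{4(\mu-\lambda_i)}\|\varepsilon^{(i)}\|^2 .$$

*Proof.* By the constraint,
$$Q(R)=\sum_i\big\{\mu\langle R^{(i)},\varepsilon^{(i)}\rangle-(\mu-\lambda_i)\|R^{(i)}\|^2\big\}.$$
The $i$th term is maximized at $R^{(i)}=a_i\varepsilon^{(i)}$, where $a_i=\mu/\{2(\mu-\lambda_i)\}$. $\square$

## C Proofs

### C.1 Proof of Theorem 1

(a) ANCOVA has $v_j=\sigma_j^2/p$ and the same $d$ as MMRM-II. By (1) and Lemma 2, $V^{(\text{MMRM-II})}=V(x)$. The set defined by (4) is compact, so its image contains the attainable set.

Lemma 3 gives the converse for $0<t<1$. The endpoints follow by taking limits with $\zeta=\sqrt{t(1-t)}\,\|\varepsilon\|\,\xi$.

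(b) Averaging (3) over arms gives the stated expression for $t$. Put $u_j=\langle\varepsilon,\zeta\rangle_j/\sigma_j$. Then $\sum_j\pi_j\sigma_ju_j=0$ and $\|\zeta\|_j^2\ge u_j^2$, so
$$x_j^2-(1-\gamma^2)t^2\sigma_j^2\ge(u_j+\gamma t\sigma_j)^2 .$$
Taking square roots and summing with weights $\pi_j\sigma_j$ proves (5).

Conversely, suppose that (5) holds, and call its square roots $h_j$. Choose $\theta\in[0,1]$ with $\theta\sum_j\pi_j\sigma_jh_j=\gamma t\|\varepsilon\|^2$. In arm $j$, set
$$\zeta=(\theta h_j/\sigma_j-\gamma t)\,\varepsilon+\sqrt{1-\theta^2}\,h_j\,\xi .$$
If the slopes $b_j$ are equal, then $\varepsilon$ is uncorrelated with $X$ in every arm, so $\zeta\in\mathcal Z$. The choice of $\theta$ gives $\zeta\perp\varepsilon$. Substitution gives (3), and averaging over arms gives (4).

(c) Apply Lemmas 2 and 3 to arm $j$ alone. They show that
$$\Phi(\Psi_j)=(1/q+\rho t_j)\,\Psi_{j,KK},\qquad t_j\in[0,1],\tag{11}$$
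and that every $t_j\in[0,1]$ can be approached, separately in each arm. With equal slopes, $d=0$ and $\Psi_{j,KK}=\sigma_j^2$. Formula (2) then equals $V(x)$ with $x_j^2=t_j\sigma_j^2$. $\square$

### C.2 Proof of Theorem 2

Put $\langle f,h\rangle_c=\sum_j\pi_jc_j\langle f,h\rangle_j$. Since $\operatorname{tr}(\Omega V^{(\mathrm{ANCOVA})})=\|\varepsilon\|_c^2/p$, the ratio equals $1+(1-p/q)(N-1)$, where
$$N=t^2+\frac{2\gamma t\langle\varepsilon,\zeta\rangle_c+\|\zeta\|_c^2}{\|\varepsilon\|_c^2}.$$

*Upper bound.* Let $\kappa<\infty$. For $t\in\{0,1\}$, we have $N-1=g(t)$. Otherwise, diagonalize $\langle\cdot,\cdot\rangle_c$ in an orthonormal basis of $\operatorname{span}(\varepsilon,\zeta)$. Its eigenvalues are proportional to $(1,\kappa')$, with $1\le\kappa'\le\kappa$.

After orienting the basis, $\varepsilon=(y_1,y_2)$ and $\zeta=\sqrt{t(1-t)}\,(-y_2,y_1)$. Then $N-t^2$ is the Rayleigh quotient, at $(y_1,\sqrt{\kappa'}y_2)$, of
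$$\begin{pmatrix}t(1-t)\kappa'&2\gamma t\sqrt{D't(1-t)}\\ 2\gamma t\sqrt{D't(1-t)}&t(1-t)/\kappa'\end{pmatrix},\qquad D'=\frac{(\kappa'-1)^2}{4\kappa'}.$$
The largest eigenvalue is
$$t(1-t)(1+2D')+2t\sqrt{D'(1-t)\{(1+D')(1-t)+\gamma^2t\}}.$$
It increases with $D'$, and $D'\le D$. Hence $N-1\le g(t)$.

*Sharpness.* Take final outcomes independent of $X$. Choose distinct arms $j_1,j_2$ with the smallest and largest $c_j$. Let $\phi_i\in\mathcal Z$ be the unit vector in the direction of $\varepsilon I\{A=j_i\}$. The coordinates $y_i=\sqrt{\pi_{j_i}}\,\sigma_{j_i}$ of $\varepsilon$ can be any positive numbers.

Take $\zeta$ in the direction of $-y_2\phi_1+y_1\phi_2$, with the norm required by (4), and let the remaining $\sigma_j$ tend to zero. The limit is the Rayleigh quotient above with $\kappa'=\kappa$. The matrix has nonnegative entries, so positive vectors approach its largest eigenvalue. Theorem 1(a) now gives the supremum.

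If $c_{j_1}=0$, the same construction with $t=1/2$ gives $N\ge y_1^2/(4y_2^2)$ in the limit. This is unbounded.

*Properties of $g$.* Since $g$ increases with $\gamma$, it suffices to consider $\gamma=1$. With $u=D(1-t)$,
$$1+g(t)=\frac{t}{(\sqrt{1+u}-\sqrt u)^2}.$$
Apply the Cauchy–Schwarz inequality to $(1,\sqrt D)$ and $(\sqrt t,\sqrt{(1+D)(1-t)})$. This gives
$$\sqrt t+\sqrt{(1+D)u}\le\sqrt{(1+D)(1+u)} .$$
Thus $g(t)\le D$, with equality at $t=(1+D)/(1+2D)$.

Finally, $g(t)\le0$ is equivalent to $\sqrt t+\sqrt u\le\sqrt{1+u}$. This holds whenever $4Dt\le1-t$. $\square$

### C.3 Proofs of Corollaries 1 and 2

By (1), $V^{(\text{MMRM-II})}-V^{(\mathrm{ANCOVA})}$ does not depend on the randomization scheme. If $\kappa=1$, then $g(t)=t-1\le0$. If $1<\kappa<\infty$, then $g(t)\sim2\gamma\sqrt{D(1-t)}>0$ as $t\uparrow1$. If $\kappa=\infty$, the ratio in Theorem 2 is unbounded. Since $\kappa=1$ means $\pi_j\propto\sqrt{\ell_j}$, Corollary 1 follows.

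For Corollary 2, scale so that $\sigma_j=1$. Then (6) is the ball with center $\frac12\mathbf 1$ and radius $\frac12\sqrt{J+1}$. On this ball,
$$(x_0^2+x_1^2)^{1/2}\le\tfrac12(\sqrt2+\sqrt{J+1}).$$
Equality holds at a nonnegative point with $x_0=x_1$ and all other coordinates equal to $\frac12$. The variance ratio is $p/q+(1-p/q)(x_0^2+x_1^2)/2$, which gives the result. $\square$

### C.4 Proof of Theorem 3

Put $Q(f)=\pi_1\|f\|_0^2+\pi_0\|f\|_1^2$, and define four subspaces of $\mathcal Z$.

- For $j=0,1$, $\mathcal Z_j$ consists of the elements supported on arm $j$. They are uncorrelated with $X$ in that arm.
- $\mathcal Z_2$ consists of the variables $(A-\pi_1)b^\top(X-E[X\mid S])$.
- $\mathcal Z_3$ consists of the variables $(A-\pi_1)b^\top(E[X\mid S]-E[X])$.

For $f\in\mathcal Z$, the two within-arm slopes on $X$ have $\pi$-weighted mean zero. Hence these subspaces span $\mathcal Z$. They are orthogonal within each arm, and $Q$ has the form in Lemma 4 with
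$$(\lambda_0,\lambda_1,\lambda_2,\lambda_3)=(r,\,1/r,\,s,\,s).$$
Here we used $(\pi_0^3+\pi_1^3)/(\pi_0\pi_1)=s$.

Let $y_i=\|\varepsilon^{(i)}\|$ and $R_\pm=t\varepsilon\pm\zeta$. By (4), both $R_\pm$ satisfy the constraint in Lemma 4. Equations (1)–(3) and (11) give
$$\pi_0\pi_1V^{(\mathrm{ANCOVA})}=Q(\varepsilon)/p-(s-1)y_3^2,\tag{12}$$
$$\pi_0\pi_1V^{(\text{MMRM-II})}=\frac{Q(\varepsilon)}q+\rho\Big\{\frac{1+\gamma}2Q(R_+)+\frac{1-\gamma}2Q(R_-)\Big\}-(s-1)y_3^2,\tag{13}$$
$$\pi_0\pi_1V^{(\mathrm{IMMRM})}\ge(ry_0^2+y_1^2/r)/q+y_2^2+y_3^2.\tag{14}$$

(a) Here $\kappa=r^2$, so $D=(r-1/r)^2/4=(s-1)(s+3)/4$. Put $H=ry_0^2+y_1^2/r+y_2^2+y_3^2$. Lemma 4 with $\mu=s+1$ gives
$$Q(R_\pm)-Q(\varepsilon)\le D(ry_0^2+y_1^2/r)+\tfrac14(s-1)^2(y_2^2+y_3^2)\le DH .$$
Thus (13) exceeds (12) by at most $\rho DH$, while (12) is at least $H/p$. This proves the bound. The extremal examples of Theorem 2 have $d=0$, so they give equality under both schemes when $p_{01}=0$.

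(b) Write $f_1(\mu)$ and $f_2(\mu)$ for the two expressions in part (c), in that order. For $\mu\ge s+1$, we have $r(\mu-r)\ge r^{-1}(\mu-r^{-1})$. Apply Lemma 4 to (13), and compare the coefficients of each $y_i^2$ with those in (14). This gives
$$V^{(\text{MMRM-II})}/V^{(\mathrm{IMMRM})}\le\max\{f_1(\mu),f_2(\mu)\}.\tag{15}$$

The function $f_2$ has its unique minimum $s/p$ at $\mu=2s$. Also, $f_1(2s)=1+(q/p-1)k$, where $k=r^2s^2/(2rs-1)$ satisfies
$$k-1=\frac{r^2(r-1)^2}{2rs-1},\qquad k-s=\frac{s(r-1)^3}{2rs-1}=p_r(k-1).$$
Therefore
$$p\{f_1(2s)-s/p\}=(k-1)(p_r-p)-(1-q)k.\tag{16}$$
If $p\ge p_r$, this is nonpositive, and (15) gives the bound $s/p$. For ANCOVA the same bound follows directly from (12) and (14).

For sharpness, take $y_2>0$, $y_3=0$ and intermediate outcomes that are independent noise. Then MMRM-II and ANCOVA have equal variances. As $y_0,y_1\to0$, equations (2), (11) and (12) show that both ratios tend to $s/p$.

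(c) The upper bound is (15). If $f_1(2s)\le f_2(2s)$, the minimum is $s/p$, which the preceding example approaches.

Otherwise $r>1$ by (16), and
$$f_1(s+1)=1+q\rho(1+D)<s/q+\rho(1+D)=f_2(s+1).$$
Hence $f_1(\mu)=f_2(\mu)$ for some $\mu\in(s+1,2s)$. At this $\mu$, the coefficients in the proof of Lemma 4 satisfy $0<a_1<1<a_2$.

Choose the final outcomes so that $y_3=0$, $y_0,y_1,y_2>0$ and
$$a_1(1-a_1)y_1^2=a_2(a_2-1)y_2^2 .$$
Then $R=a_1\varepsilon^{(1)}+a_2\varepsilon^{(2)}$ satisfies $\|R\|^2=\langle R,\varepsilon\rangle$. Apply Lemma 3 with $t=\|R\|^2/\|\varepsilon\|^2$ and $\zeta=R-t\varepsilon$. Since $\gamma=1$, we have $U=\varepsilon-R$. As $\eta\to0$, (13) tends to
$$ry_0^2/q+f_1(\mu)\,y_1^2/(rq)+f_2(\mu)\,y_2^2.\tag{17}$$

It remains to show that (14) becomes an equality in this limit. In arm $j$, the residual of $U$ on $X$ is $\beta_j$ times that of $Y_K$, where $\beta_0=1$ and $\beta_1=1-a_1\neq0$.

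Define $u_m=e_K/q$ if $m_K=1$. For any other nonempty pattern, define $u_m=e_k/(q\beta_j)$, where $e_k$ is the coordinate vector of one observed visit. Each such $u_m$ differs from $e_K/q$ by $O(\eta)$ in the $\Psi_j$-norm, so $e_K-E[u_M]$ is also $O(\eta)$ in that norm.

Adding $(e_K-E[u_M])/P(M=\mathbf 1)$ to $u_{\mathbf 1}$ makes the family admissible in Lemma 1(ii). Together with (11), this gives $\Phi(\Psi_j)\to\Psi_{j,KK}/q$, as required.

Divide (17) by the right side of (14), and let $y_0\to0$. The ratio tends to $f_1(\mu)=f_2(\mu)$, which proves sharpness. The last assertion follows from (16) and the uniqueness of the minimum of $f_2$. $\square$

### C.5 Proof of Theorem 4

Rescale $\Omega$ so that $\omega_j=\ell_j/\pi_j$ sums to one, and put $C(B)=\sum_j\omega_j\Sigma_j(B)$. By Section A, WMMRM is a pooled estimator with limits $B^*=\sum_j\omega_jB_j$ and $C(B^*)$.

Consider any pooled estimator with limits $(B,\Sigma)$. Write $F=B-B^*$ and $w_m=w_m(\Sigma)$. Expanding (1) around the weighted mean $B^*$ gives
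$$\operatorname{tr}(\Omega V)=E[w_M^\top C(B^*)w_M]+\big\{E[w_M^\top F\operatorname{Var}(X)F^\top w_M]-e_K^\top F\Gamma F^\top e_K\big\}+C_0,$$
where $C_0$ does not depend on $(B,\Sigma)$.

The term in braces is nonnegative by Jensen's inequality, since $E[w_M]=e_K$ and $\operatorname{Var}(X)\succeq\Gamma$. It vanishes at $B=B^*$. By Lemma 1(ii), the first term is minimized at $\Sigma=C(B^*)$. This proves optimality.

For $J=1$, WMMRM has $d_1=\pi_1(b_1-b_0)$ and $d_0=-\pi_0(b_1-b_0)$, so the terms involving $\Gamma$ in (1) cancel. Lemma 1(ii) with $u_m=m_Ke_K/p$ gives $\pi_0\pi_1V^{(\mathrm{WMMRM})}\le H/p$, with $H$ as in Section C.4. Finally, $H\le\pi_0\pi_1V^{(\mathrm{IMMRM})}$ by (14). $\square$
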